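# The Sample Complexity of Learning Joint Coding and Control Policies from a Simulator: A Threshold in the Channel Rate and the Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov source with $s$ states and $a$ actions is controlled through a noiseless channel with $m$ symbols, under a discount factor $\beta$. Hubbard, Cregg and Yüksel proved that two Q-learning schemes for this problem are asymptotically near optimal. One needs the transition kernel and special priors, and the other needs a Dobrushin condition. We give a Q-learning algorithm that uses sampled state transitions and a known cost function, and is near optimal for every kernel and all priors at once, with a finite-sample bound. If $m<a\le s$ and $s$ is large relative to $m$, no adaptive learner improves this bound in the worst case by more than a factor depending on $m$ and $\beta$. For fixed $a$ and small $\epsilon$, the number of samples needed for expected loss $\epsilon$ then has order $\epsilon^{-2}s\ln s$ if $m\beta^2<1$, order $\epsilon^{-2}s\ln^2s$ if $m\beta^2=1$, and order $\epsilon^{-2}s^{2-2\theta}$ if $m\beta^2>1$, where $\theta=\log_m(1/\beta)$. For control-free sources and one known prior, the exponent of $s$ is $\max\{1,2-4\theta\}$, up to logarithmic factors. The results concern samples, not computation.

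## I. Introduction

When a sensor reaches its controller through a finite-rate link, the code and the control law must be designed together. If the dynamics are unknown, both must be learned. Hubbard, Cregg and Yüksel [1] showed that Q-learning can do this asymptotically.

This paper determines how much data the task requires. At a fixed discount factor there are two natural guesses. A fully observed Markov decision process (MDP) can be solved to accuracy $\epsilon$ from order $sa\ln(sa)/\epsilon^2$ samples [2]. Estimating the whole kernel in total variation, which suffices under any information constraint, takes order $s^2a/\epsilon^2$. Under Assumption 1.1 below, the first guess is correct when the channel rate $\ln m$ is less than $2\ln(1/\beta)$. At higher rates neither is.

### A. Problem Setup

The state space $\mathbb X$, the action space $\mathbb U$ and the channel alphabet $\mathbb M=\{1,\dots,m\}$ have finite sizes $s,a,m\ge2$. The source starts from $x_0\sim\pi$ and evolves as $x_{t+1}\sim P(\cdot|x_t,u_t)$. As in [1], an admissible policy $\gamma\in\Gamma_A$ consists of an encoder and a controller,

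$$q_t=\gamma^e_t(x_{[0,t]},q_{[0,t-1]})\in\mathbb M,\qquad u_t=\gamma^c_t(q_{[0,t]})\in\mathbb U .$$

For a cost $c:\mathbb X\times\mathbb U\to[0,1]$ and $\beta\in(0,1)$, let

$$J_\beta(\pi,\gamma)=E^\gamma_\pi\Big[\sum_{t\ge0}\beta^tc(x_t,u_t)\Big],\qquad J_\beta(\pi)=\inf_{\gamma\in\Gamma_A}J_\beta(\pi,\gamma).$$

**Definition 1.1.** A *learner with budget $N$* knows $c$ but not $P$. It makes at most $N$ queries $(x,u)$, which may be adaptive and randomized. Each query returns a fresh draw from $P(\cdot|x,u)$. The learner then outputs a rule $\pi\mapsto\hat\gamma_\pi\in\Gamma_A$. Its loss and the minimax risk are

$$\mathrm{Loss}=\sup_\pi\big[J_\beta(\pi,\hat\gamma_\pi)-J_\beta(\pi)\big],\qquad R(N)=\inf_{\text{learners}}\ \sup_{P,c}E[\mathrm{Loss}].$$

A source is *control-free* if $P(\cdot|x,u)$ does not depend on $u$. We write $R_{\rm cf}(N)$ for the minimax risk over such sources.

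The risk will be described by the function

$$\Phi(n)=\sum_{t\ge0}\beta^t\sqrt{\frac{\min\{n,\ s+\ln a,\ m^t\ln a+\ln s\}}{n}}.\tag{1}$$

The lower bounds use the following condition on the alphabets.

**Assumption 1.1.** $m<a\le s$ and $s\ge4m^2\log_2s$.

If $a\le m$, the encoder can send the desired action, and the problem is an ordinary MDP.

### B. Literature review and contributions

The structure of optimal policies goes back to Witsenhausen [3] and to Walrand and Varaiya [4]. The closest work is [1], which has two learning theorems. Both assume that the source is irreducible and aperiodic under every stationary policy.

The first, [1, Theorem 3.4], runs Q-learning on a quantized predictor. It needs $P$ to update the predictor, and it covers priors that are atoms of the predictor's invariant law. The second, [1, Theorem 4.5], runs Q-learning on a sliding window. It needs the Dobrushin coefficient of $P(\cdot|\cdot,u)$ to exceed $1/2$ for every $u$. Neither theorem bounds the number of samples. Control-free versions of the two schemes appear in [5], [6].

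Minimax rates for quantizer design from i.i.d. data are studied in [7]. Related learning problems include finite-window policies under a fixed observation channel [8] and rate-limited linear-quadratic control [9], [10]. To our knowledge, the sample complexity of the discounted problem of [1] has not been determined.

Several tools are borrowed.

- Policy trees and their value vectors come from the theory of partially observed MDPs [11], [12]. Uniform convergence over strategies was used in that setting in [13].
- The observation that the encoder faces an MDP once the receiver is fixed is from [3].
- The step size and the separation of the noise in Section III follow Wainwright [14].
- The multiscale bound is a chaining argument in the manner of Dudley [15].
- The lower bounds use Assouad's method [16] and the form of Fano's argument in [17].

**Contributions.**

(i) We give a Q-learning algorithm whose expected loss, after $n$ samples of each state-action pair, is at most $25(1-\beta)^{-5/2}\Phi(n)$ for every kernel (Theorem 3.1). It performs no Bayesian updates. It can also run on a single observed trajectory, provided that the source is irreducible under uniformly random controls (Corollary 3.1).

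(ii) Under Assumption 1.1, $R(nsa)$ equals $\Phi(n)$ up to factors depending only on $m$ and $\beta$, for every $n\ge1$ (Theorem 4.1). This gives a threshold at $m\beta^2=1$, including the exact order at the threshold (Corollary 4.1).

(iii) Under the same assumption, for control-free sources and one known prior, we find the minimax risk up to a power of $\ln s$ (Theorem 5.1). The threshold moves to $m\beta^4=1$.

### C. Notation

We put $H=1/(1-\beta)$ and $\theta=\log_m(1/\beta)$. The norm $\|\cdot\|$ is the maximum norm. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $m$ and $\beta$.

We use the following combination of the bounded differences and sub-Gaussian maximal inequalities [18]. Let $Y_1,\dots,Y_F$ be functions of independent random variables, each changing by at most $b_i$ when the $i$th variable changes. Then

$$E\max_{j\le F}|Y_j-EY_j|\le\Big(\tfrac12\ln(2F)\sum_ib_i^2\Big)^{1/2}.\tag{2}$$

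## II. Structural Results and a Formulation in Terms of Plans

In [1], Q-factors are indexed by summaries of the controller's past. We index them by the source state and the controller's future behavior.

### A. Plans and Their Q-Factors

**Definition 2.1.** The only *plan* of depth $0$ is the empty plan. A plan of depth $l\ge1$ is a tuple $\tau=(u_\tau,\tau_1,\dots,\tau_m)$, where $u_\tau\in\mathbb U$ and each $\tau_q$ is a plan of depth $l-1$.

To execute $\tau$, the controller applies $u_\tau$ and, on receiving the next symbol $q$, executes $\tau_q$. A controller for the times $0,\dots,T-1$ is thus an $m$-tuple $\sigma=(\sigma_1,\dots,\sigma_m)$ of plans of depth $T$. For $z\in\mathbb M^{t+1}$, let $\sigma_z$ be the plan in force after the symbols $z$.

Set $\mathbf Q(x,\emptyset)=0$, and define recursively

$$V_\tau(x)=\min_q\mathbf Q(x,\tau_q),\qquad \mathbf Q(x,\tau)=c(x,u_\tau)+\beta\sum_{x'}P(x'|x,u_\tau)V_\tau(x').\tag{3}$$

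Any table $\hat{\mathbf Q}$, indexed by states and plans of depth at most $T$, defines a *greedy rule*. Given $\pi$, choose a controller $\hat\sigma$ that minimizes $\sum_x\pi(x)\min_q\hat{\mathbf Q}(x,\sigma_q)$. At time $t<T$, after the symbols $z$, the encoder sends a symbol $q$ that minimizes $\hat{\mathbf Q}(x_t,\hat\sigma_{zq})$. From time $T$ on, the policy is arbitrary.

**Lemma 2.1.** Let $e^\sigma_t(x)=\max_{z\in\mathbb M^{t+1}}|\hat{\mathbf Q}(x,\sigma_z)-\mathbf Q(x,\sigma_z)|$. The greedy rule satisfies

$$J_\beta(\pi,\hat\gamma_\pi)-J_\beta(\pi)\le2\max_\sigma\sum_x\pi(x)e_0^\sigma(x)+2\sum_{t<T}\beta^tE_\pi^{\hat\gamma_\pi}[e_t^{\hat\sigma}(x_t)]+H\beta^T.$$

In particular, $\mathrm{Loss}\le4H\|\hat{\mathbf Q}-\mathbf Q\|+H\beta^T$.

**Proof.** Fix a controller $\sigma$ and any encoder. Put $v(\sigma)=\sum_x\pi(x)\min_q\mathbf Q(x,\sigma_q)$ and

$$\Delta_t=\mathbf Q(x_t,\sigma_{q_{[0,t]}})-\min_q\mathbf Q(x_t,\sigma_{q_{[0,t-1]}q})\ge0.$$

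Taking expectations in (3) and telescoping gives

$$E\sum_{t<T}\beta^tc(x_t,u_t)=v(\sigma)+E\sum_{t<T}\beta^t\Delta_t.$$

Since costs are nonnegative, $J_\beta(\pi)\ge\min_\sigma v(\sigma)$. For the greedy rule, $v(\hat\sigma)-\min_\sigma v(\sigma)$ is at most the first term of the claimed bound, and $\Delta_t\le2e_t^{\hat\sigma}(x_t)$. The times $t\ge T$ contribute at most $H\beta^T$. $\diamond$

### B. A Multiscale Decomposition

The action at a deep level of a plan has little effect on its value, although there are many such actions. The next lemma quantifies both facts.

**Lemma 2.2.** There are sets $\mathcal D_l$, $l\ge1$, of functions $\mathbb X\to[0,\beta^{l-1}]$ with $|\mathcal D_l|\le a^{2m^l}$, such that every plan $\tau$ of depth $k\ge1$ satisfies

$$V_\tau=\sum_{l=1}^{k-1}D_l\quad\text{for some }D_l\in\mathcal D_l.$$

The same holds if the kernel used in (3) depends on the distance from the root of the plan.

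**Proof.** Let $\tau^{(l)}$ be $\tau$ truncated to depth $l$, and put $D_l=V_{\tau^{(l+1)}}-V_{\tau^{(l)}}$. The sum telescopes because $V_{\tau^{(1)}}=0$. The function $D_l$ is determined by $\tau^{(l+1)}$, which consists of $1+m+\dots+m^l\le2m^l$ actions.

We claim that $0\le\mathbf Q(\cdot,\tau^{(l)})-\mathbf Q(\cdot,\tau^{(l-1)})\le\beta^{l-1}$ for all plans of depth at least $l$. For $l=1$ this says that $0\le c\le1$. If it holds for $l$, applying it to $\tau_1,\dots,\tau_m$ gives $0\le D_l\le\beta^{l-1}$. Then (3) gives the claim for $l+1$. No step requires the kernels at different levels to agree. $\diamond$

## III. Q-Learning over Plans and Its Near Optimality

Fix $T\ge1$. In round $k=1,2,\dots$, draw $y_k(x,u)\sim P(\cdot|x,u)$ for every pair $(x,u)$, independently of the earlier rounds. Start from $\mathbf Q_0\equiv0$ and keep the entries of the empty plan at zero. For every state $x$ and every plan $\tau$ of depth $1,\dots,T$, update

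$$\mathbf Q_k(x,\tau)=(1-\alpha_k)\mathbf Q_{k-1}(x,\tau)+\alpha_k\Big[c(x,u_\tau)+\beta\min_q\mathbf Q_{k-1}\big(y_k(x,u_\tau),\tau_q\big)\Big],\tag{4}$$

where $\alpha_k=H/(H+k-1)$. A round uses $sa$ samples, whatever the number of plans.

Define the noise and its running average by

$$\xi_k(x,\tau)=\beta\big(V_\tau(y_k(x,u_\tau))-E[V_\tau(y_k(x,u_\tau))]\big),\qquad W_k=(1-\alpha_k)W_{k-1}+\alpha_k\xi_k,$$

with $W_0=0$.

**Lemma 3.1.** For all $T,k\ge1$, we have $E\|W_k\|\le\sqrt{2H}\,\Phi(k)$. For fixed $T$, $\|W_k\|\to0$ almost surely.

**Proof.** We have $W_k=\sum_{i\le k}\rho_i\xi_i$ with $\rho_i=\alpha_i\prod_{j=i+1}^k(1-\alpha_j)$. These weights sum to one because $\alpha_1=1$. They are nondecreasing because $\rho_{i+1}/\rho_i=(H+i-1)/i$. Hence

$$\sum_i\rho_i^2\le\rho_k=\alpha_k\le H/k.$$

For fixed $T$ the table is finite, so Hoeffding's inequality and the Borel–Cantelli lemma give the almost sure statement.

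By Lemma 2.2, $\|W_k\|\le\sum_{l\ge1}\beta^lM_l$, where

$$M_l=\max_{x,u}\ \max_{D\in\beta^{1-l}\mathcal D_l}\Big|\sum_i\rho_i\big(D(y_i(x,u))-E[D(y_i(x,u))]\big)\Big|.$$

The functions $D$ here are nonrandom and take values in $[0,1]$. We bound $M_l$ in three ways.

First, $M_l\le1$.

Second, (2) applies with $b_i=\rho_i$ and $F\le sa\cdot a^{2m^l}$. In this case $\ln(2F)\le3(m^l\ln a+\ln s)$.

Third, a $[0,1]$-valued function on $\mathbb X$ is a convex combination of indicator functions. So $M_l$ is at most the corresponding maximum over indicators, and (2) applies with $F=sa2^s$. In this case $\ln(2F)\le3(s+\ln a)$.

Together these bounds give

$$EM_l\le\sqrt{2H\min\{k,\ s+\ln a,\ m^l\ln a+\ln s\}/k}.$$

Summing over $l$ proves the lemma. $\diamond$

**Theorem 3.1.** Let $P$ be any kernel and $c$ any cost with values in $[0,1]$. Let $\mathrm{Loss}_n$ be the loss of the greedy rule for $\mathbf Q_n$.

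(i) For fixed $T$, almost surely $\mathbf Q_n\to\mathbf Q$ and $\limsup_n\mathrm{Loss}_n\le H\beta^T$.

(ii) If $\beta^T\le n^{-1/2}$, then $E[\mathrm{Loss}_n]\le25H^{5/2}\Phi(n)$.

**Proof.** Let $G_k=\mathbf Q_k-\mathbf Q-W_k$. Taking a minimum is nonexpansive, so (3) and (4) give

$$\|G_k\|\le(1-\alpha_k)\|G_{k-1}\|+\alpha_k\beta\big(\|G_{k-1}\|+\|W_{k-1}\|\big).$$

Multiplying by $H+k-1$,

$$(H+k-1)\|G_k\|\le(H+k-2)\|G_{k-1}\|+H\|W_{k-1}\|.$$

We sum over $k\le n$ and use $\|G_0\|\le H$ to obtain

$$\|\mathbf Q_n-\mathbf Q\|\le\|W_n\|+\frac{H^2}{n}+\frac Hn\sum_{k=1}^{n-1}\|W_k\|.\tag{5}$$

Part (i) now follows from Lemmas 3.1 and 2.1.

For (ii), note that $\sqrt k\,\Phi(k)$ is nondecreasing and at least $H$. Therefore

$$\frac1n\sum_{k=1}^{n-1}\Phi(k)\le2\Phi(n),\qquad \frac{H^2}{n}\le H\Phi(n),\qquad H\beta^T\le\Phi(n).$$

By (5) and Lemma 3.1, $E\|\mathbf Q_n-\mathbf Q\|\le6H^{3/2}\Phi(n)$. Lemma 2.1 completes the proof. $\diamond$

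The proof uses independence only between rounds. For a control-free source, one draw per state can serve all actions, so a round costs $s$ samples.

**Corollary 3.1.** Suppose that $a^{-1}\sum_uP(\cdot|\cdot,u)$ is irreducible. Observe the states and actions of one trajectory driven by i.i.d. uniform controls, and let $y_k(x,u)$ be the state following the $k$th visit to $(x,u)$. Then Theorem 3.1 holds for these samples.

**Proof.** Draw an independent array $y_k(x,u)\sim P(\cdot|x,u)$ in advance. Generate the trajectory by reading, at each step, the next unused entry for the current pair. This trajectory has the correct law. By irreducibility, every entry is almost surely read. $\diamond$

The hypothesis of the corollary is implied by [1, Assumption 3.3]. The learner can be placed at the encoder, which observes the state, with the exploratory controls generated from shared randomness.

*Remark.* The table in (4) has at most $sTa^{2m^{T-1}}$ entries to update. This is linear in $s$ but doubly exponential in $T$, so we make no claim of computational efficiency.

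## IV. A Matching Lower Bound

Assumption 1.1 is in force throughout this section. In the models below, the source spells out a random word. The channel is fully occupied by the current letter, and the controller must also bet on the next one. After $t$ letters there are of order $m^t$ separate bets to learn, each discounted by $\beta^t$.

### A. Transparent Policies

Put $\lambda=1/((2m+1)H)$. Suppose that each state and each action has a *class* in $\mathbb M$, and that every class contains an action. Suppose also that $c(x,u)=1$ when the classes of $x$ and $u$ differ, and $c(x,u)\le\lambda$ when they agree. Call a policy *transparent* if $q_t$ is always the class of $x_t$ and $u_t$ always has class $q_t$.

**Lemma 4.1.** Each $\gamma\in\Gamma_A$ determines a transparent policy $\gamma'$, not depending on $P$, with the following property. If under the prior $\pi$ every transparent policy satisfies

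$$\Pr(q_t=q\mid q_{[0,t-1]})\ge\frac1{2m}\quad\text{for all }t\text{ and }q,\tag{6}$$

then $J_\beta(\pi,\gamma')\le J_\beta(\pi,\gamma)$.

**Proof.** Call a history $z\in\mathbb M^t$ *complete* if the $m$ actions $\gamma^c_t(z,q)$ have distinct classes. The controller of $\gamma'$ keeps a simulated history, initially empty. While this history is complete, the controller finds the unique symbol whose action has the received class, applies that action, and appends the symbol. Let $t_1$ be the first time at which the simulated history is incomplete. From $t_1$ on, the controller applies a fixed action of the received class.

Run $\gamma$ and $\gamma'$ with the same initial state and the same plant noise. Let $t_2$ be the first time at which $\gamma$ applies an action of the wrong class. By induction, the actions of the two runs agree before time $t_1\wedge t_2$. At that time their states agree, and the history of $\gamma$ equals the simulated history.

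The event $\{t_1=t\}$ is determined by the classes that $\gamma'$ receives before time $t$. So is a class that is missing among the $m$ actions at the incomplete history. By (6), the state at time $t_1$ in the run of $\gamma'$ has this class with conditional probability at least $1/(2m)$. When it does, $t_2\le t_1$. With $\beta^\infty=0$, we get $E\beta^{t_1}\le2mE\beta^{t_2}$. Hence

$$J_\beta(\pi,\gamma)-J_\beta(\pi,\gamma')\ge E\beta^{t_2}-\lambda HE\beta^{t_1\wedge t_2}\ge\big(1-\lambda H(2m+1)\big)E\beta^{t_2}=0.\qquad\diamond$$

### B. A Family of Hard Models

Let $S=\lfloor s/8\rfloor$ and $K=\min\{a-m+1,S\}$. Assumption 1.1 gives $S\ge4$, $K\ge2$, $S\asymp s$ and $K\asymp a$. The free parameters are integers $L,h$ and numbers $\delta_1,\dots,\delta_{h-1}\ge0$ such that

$$1\le L\le\log_2K,\qquad h\ge2,\qquad 4Lm^h\le s,\qquad\sum_t\delta_t\le\tfrac12.\tag{7}$$

Define $\chi(1)=1$, $\chi(2)=-1$, and $\chi(q)=0$ for $q>2$.

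*Actions.* There are $K$ actions of class 1, called *keys*. Key $k$ carries a vector of bets $b_k\in\{\pm1\}^L$, and every such vector is carried by some key. The other actions have classes $2,\dots,m$, with at least one in each class.

*States.* There are four kinds:

- idle states $o_1,\dots,o_m$, where $o_q$ has class $q$;
- forcing states $f_1,\dots,f_K$, of class 1;
- start states $g_1,\dots,g_S$, of class 1;
- word states $(i,w)$, of class $w_1$, where $1\le i\le L$ and $w$ is a word over $\mathbb M$ of length between $1$ and $h$.

Their number is at most $m+K+S+2Lm^h\le s$. Any remaining states are copies of $o_1$ that are never entered.

*Transitions.* A word state with $|w|\ge2$ loses its first letter. From $g_j$ under key $k$, the source moves to a word state $(i,w)$ with $|w|=h$. The index $i$ is uniform, and the letters are drawn in order. After a prefix $v$ of length $t\in\{1,\dots,h-1\}$ that ends in the letter 1, the next letter is $q$ with probability

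$$\frac1m\big(1+\delta_t\,\omega_{j,k,i,v}\,\chi(q)\big).$$

All other letters are uniform. The signs $\omega_{j,k,i,v}\in\{\pm1\}$ are the unknowns, and we call $t$ the *level* of the sign. Every transition not yet described leads to a uniformly chosen idle state.

The kernel thus has $B=SK$ unknown rows. In the *control-free version*, all actions at $g_j$ share one row, and $B=S$. By (7), within each unknown row, a given index $i$ and prefix $v$ of length $t$ have probability

$$\frac1{2Lm^t}\le\Pr(i,v)\le\frac2{Lm^t}.\tag{8}$$

*Costs.* A class mismatch costs 1. When the classes agree, the cost is zero except for

$$c(f_k,k')=\lambda\mathbf 1\{k'\ne k\},\qquad c((i,w),k)=\frac{\lambda}{2H}\big(1-b_k(i)\chi(w_2)\big)\quad(w_1=1,\ |w|\ge2).$$

The cost function does not depend on $\omega$.

For an estimate $\hat\omega$, let $\mathrm{err}_t(j,k)$ be the fraction of wrong signs of level $t$ in row $(j,k)$. Let $\mathrm{err}_t$ be its average over the unknown rows.

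**Lemma 4.2.** The output of a learner determines an estimate $\hat\omega$ such that, for every $\omega$ and every unknown row $(j,k)$,

$$\mathrm{Loss}\ge\frac{\lambda}{2m^3H}\sum_{t=1}^{h-1}\beta^t\delta_t\,\mathrm{err}_t(j,k).$$

**Proof.** Let $\pi$ put mass $1/m$ on each of $o_2,\dots,o_m$, and mass $1/(2m)$ on each of $g_j$ and $f_k$. In the control-free version take $k=1$.

The class at time 0 is uniform. Under a transparent policy, given $x_0$, the index $i$ if one was drawn, and the earlier classes, each next class has probability at least $1/(2m)$. So (6) holds, and Lemma 4.1 lets us replace $\hat\gamma_\pi$ by a transparent policy.

If this policy answers $q_0=1$ with a key other than $k$, its cost is at least $\lambda/(2m)$. Any transparent policy that answers with $k$ costs at most $\frac1{2m}\cdot\frac\lambda H\cdot H=\lambda/(2m)$. So we may change that answer to $k$.

For a prefix $v$ ending in 1, let $k'$ be the key that the resulting policy applies after the symbols $(1,v)$. Define $\hat\omega_{j,k,i,v}=b_{k'}(i)$. This construction does not use $\omega$.

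Given $x_0=g_j$, the index $i$ and the prefix $v$ of length $t$, the mean of $\chi$ at the next letter is $2\delta_t\omega_{j,k,i,v}/m$. A wrong bet therefore raises the conditional expected cost at time $t$ by $2\lambda\delta_t/(mH)$.

Bets do not affect the later dynamics, and some transparent policy gets every bet right. We compare with that policy. The claim follows from $\pi(g_j)=1/(2m)$, the lower bound in (8), and the fact that a row has $Lm^{t-1}$ signs of level $t$. $\diamond$

**Lemma 4.3.** Let $\omega$ be uniformly random, let $\hat\omega$ be computed from at most $N$ adaptive queries, and put $\bar n=N/B$.

(i) If $\delta_t\le\frac18\sqrt{Lm^t/\bar n}$, then $E[\mathrm{err}_t]\ge3/8$.

(ii) If $L=1$, $h=2$, $B\ge4$ and $\delta_1\le\frac14\sqrt{\ln B/\bar n}$, then $\Pr(\hat\omega\ne\omega)\ge1/4$.

**Proof.** Let $\omega'$ be obtained from $\omega$ by flipping one sign of level $t$. Only one row of the kernel changes. By the chain rule and (8), the relative entropy between its two versions is

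$$\Pr(i,v)\,\frac{2\delta_t}{m}\ln\frac{1+\delta_t}{1-\delta_t}\le\frac{8\delta_t^2}{Lm^t}.$$

Let $\mathbb P_\omega$ be the law of the learner's transcript, including its internal randomness. By the chain rule again, $\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega'})$ equals the relative entropy of that row times the expected number of queries to it under $\omega$. These expected numbers sum to at most $N$ over the rows. Averaging over $\omega$ and over the flipped sign of level $t$ gives

$$\overline{\mathrm{KL}}\le\frac{8\bar n\delta_t^2}{Lm^t}.\tag{9}$$

(i) Here $\overline{\mathrm{KL}}\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance between $\mathbb P_\omega$ and $\mathbb P_{\omega'}$ is at most $1/4$. The probabilities of misestimating the flipped sign under $\omega$ and under $\omega'$ sum to at least one minus that distance. Hence $E[\mathrm{err}_t]\ge\frac12(1-\frac14)$.

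(ii) There are exactly $B$ signs. Let $p=\Pr(\hat\omega=\omega)$, and let $p'$ be the average of $\mathbb P_{\omega'}(\hat\omega=\omega)$. Then $Bp'$ is the probability that exactly one sign is wrong, so $p'\le1/B$. Let $\mathrm{kl}$ denote binary relative entropy. Data processing, joint convexity and (9) give

$$p\ln B-\ln2\le\mathrm{kl}(p,p')\le\overline{\mathrm{KL}}\le\tfrac14\ln B.$$

Since $B\ge4$, it follows that $p\le3/4$. $\diamond$

### C. The Minimax Rate

**Theorem 4.1.** Under Assumption 1.1, for every integer $n\ge1$,

$$R(nsa)\asymp\Phi(n)\qquad\text{and}\qquad R_{\rm cf}(ns)\asymp\Phi(n).$$

The iteration (4) attains these rates.

**Proof.** The upper bounds are Theorem 3.1. For the lower bounds, use the corresponding version of the hard family. In both cases $n\le\bar n\lesssim n$.

First take $L=1$, $h=2$ and $\delta_1=\frac14\min\{1,\sqrt{\ln B/\bar n}\}$. Lemmas 4.2 and 4.3(ii) give

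$$E[\mathrm{Loss}]\gtrsim\Phi_1:=\min\{1,\sqrt{\ln s/n}\}.$$

Now take $L=\lfloor\log_2K\rfloor\asymp\ln a$, and put $d=\min\{n,s\}$. From (1),

$$\Phi(n)\lesssim\Phi_1+\Phi_2,\qquad\Phi_2:=\sum_{t\ge0}\beta^t\sqrt{\min\{d,Lm^t\}/n}.$$

If $d<4Lm^2$, then $\Phi_2\le H\sqrt{d/n}\lesssim\Phi_1$, and we are done.

Otherwise, let $h\ge2$ be the largest integer with $4Lm^h\le d$, and put $\delta_t=\frac18\sqrt{Lm^t/\bar n}$. Then $\sum_t\delta_t\le\frac18(1-2^{-1/2})^{-1}<\frac12$, so (7) holds. We average Lemma 4.2 over the rows and apply Lemma 4.3(i) to get

$$E[\mathrm{Loss}]\gtrsim\sum_{t=1}^{h-1}\beta^t\sqrt{Lm^t/n}.$$

These are the terms $1\le t\le h-1$ of $\Phi_2$. The term $t=0$ is at most a constant times the term $t=1$. Since $d<4Lm^{h+1}$, the terms $t\ge h$ sum to at most a constant times the term $t=h-1$. Hence the minimax risk is also $\gtrsim\Phi_2$. $\diamond$

**Corollary 4.1.** Under Assumption 1.1, there is $\epsilon_0=\epsilon_0(m,\beta)>0$ such that for $0<\epsilon\le\epsilon_0/\sqrt s$, the least budget $N$ with $R(N)\le\epsilon$ satisfies

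$$N\asymp\frac{sa\,\Lambda}{\epsilon^2},\qquad\Lambda=\begin{cases}\ln s,&m\beta^2<1,\\ \ln a\,\ln^2s,&m\beta^2=1,\\ s^{1-2\theta}(\ln a)^{2\theta},&m\beta^2>1.\end{cases}$$

**Proof.** For $n\ge s$,

$$\sqrt n\,\Phi(n)\asymp\sqrt{\ln s}+\sqrt{\ln a}\sum_{0\le t\le\log_m(s/\ln a)}(\beta\sqrt m)^t\asymp\sqrt\Lambda.$$

For small enough $\epsilon_0$, Theorem 4.1 shows that the budget $s\cdot sa$ does not suffice. The result then follows from Theorem 4.1 for $n\ge s$ and the monotonicity of $R$. $\diamond$

When $m\beta^2>1$ and $\ln s\le n\le s$, the same summation gives $\Phi(n)\asymp(\ln a/n)^\theta+\sqrt{\ln s/n}$. On large state spaces, the channel therefore also changes the exponent of $n$.

*Remark.* For a fixed learner and budget, the expected loss is continuous in $P$. Indeed, $J_\beta(\pi,\gamma)$ is Lipschitz in $P$ uniformly in $\pi$ and $\gamma$, and the law of the transcript is continuous in total variation. So the lower bounds also hold over strictly positive kernels, which satisfy [1, Assumption 3.3].

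## V. Comparison of Learning for One Prior and for All Priors

Sensitivity to the prior is one of the differences between the two schemes of [1]. For control-free sources, we can measure how many samples are saved by serving only one prior.

Let the learner know a prior $\pi$ and output one policy $\hat\gamma$. Let $R_{\rm one}(N)$ be the minimax value of $E[J_\beta(\pi,\hat\gamma)-J_\beta(\pi)]$ over priors, costs and control-free kernels. Define

$$\psi_r=\sqrt{\frac{\min\{N,\ s^2,\ m^r\ln a+s\}}{N}},\qquad\Psi(N)=\sum_{r\ge0}\beta^r\psi_r.$$

**Theorem 5.1.** Under Assumption 1.1, for every integer $N\ge1$,

$$\Psi(N)\lesssim R_{\rm one}(N)\lesssim(\ln s)^4\,\Psi(N).$$

**Proof.** *Upper bound.* Choose $T\ge1$ with $\beta^T\le N^{-1/2}$. For each $t<T$, simulate an independent batch of $n_t=\lfloor N/(2(t+1)^3)\rfloor$ paths $x_{[0,t+1]}$ from $\pi$. This uses fewer than $N$ queries.

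Let $k_t(x)$ count the paths of batch $t$ with $x_t=x$. Let $\hat P_t(\cdot|x)$ be the empirical law of their next states, or a fixed law if $k_t(x)=0$. Define $\hat{\mathbf Q}$ and $\hat V$ by (3), using $\hat P_t$ at the root of each plan of depth $T-t$. Output the greedy policy for $\pi$.

Under every policy, $x_t$ has law $\nu_t=\pi P^t$. Put

$$Z_t=\max_\sigma\sum_x\nu_t(x)\max_{z\in\mathbb M^{t+1}}\big|(\hat P_t-P)\hat V_{\sigma_z}(x)\big|.$$

With $e_T^\sigma=0$, the errors of Lemma 2.1 satisfy

$$e_t^\sigma\le\beta\max_z|(\hat P_t-P)\hat V_{\sigma_z}|+\beta Pe_{t+1}^\sigma.$$

Hence $\sum_x\nu_t(x)e^\sigma_t(x)\le\sum_{r=t}^{T-1}\beta^{r-t+1}Z_r$ for every $\sigma$. Lemma 2.1 gives

$$J_\beta(\pi,\hat\gamma)-J_\beta(\pi)\le4\sum_{t<T}(t+1)\beta^{t+1}Z_t+H\beta^T.\tag{10}$$

To bound $EZ_t$, condition on the later batches and on the time-$t$ states of batch $t$. The functions $\hat V_{\sigma_z}$ are then fixed, and the last transitions of batch $t$ are independent. By Lemma 2.2,

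$$\hat V_{\sigma_z}=\sum_{l\ge1}\beta^{l-1}D_{l,z},\qquad0\le D_{l,z}\le1.$$

As $\sigma$ varies, the family $(D_{l,z})_z$ takes at most $F=a^{2m^{t+1+l}}$ values. For one such family, let

$$Y=\sum_x\nu_t(x)\max_z|(\hat P_t-P)D_{l,z}(x)|\le1,\qquad\zeta=\sum_x\frac{\nu_t(x)^2}{k_t(x)+1}.$$

By (2), the inner maximum at $x$ has conditional mean at most $\sqrt{\ln(2m^{t+1})/(k_t(x)+1)}$. This bound is trivially true when $k_t(x)=0$. By the Cauchy–Schwarz inequality, the conditional mean of $Y$ is at most $\sqrt{\zeta s\ln(2m^{t+1})}$.

Changing one sample from $x$ changes $Y$ by at most $\nu_t(x)/k_t(x)$. The squares of these bounds sum to at most $2\zeta$. Applying (2) again, the maximum of $Y$ over all families has conditional mean at most

$$\sqrt\zeta\Big(\sqrt{s\ln(2m^{t+1})}+\sqrt{\ln(2F)}\Big).$$

This conditional mean is also at most $s\sqrt\zeta$, because the total variation distance between $\hat P_t(\cdot|x)$ and $P(\cdot|x)$ has conditional mean at most $\sqrt{s/(k_t(x)+1)}$.

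Since $k_t(x)$ is binomial, $\nu_t(x)E[1/(k_t(x)+1)]\le1/(n_t+1)$. Thus $E\zeta\le2(t+1)^3/N$. Combining the three bounds on $Y$ yields

$$EZ_t\lesssim(t+1)^2\sum_{l\ge1}\beta^{l-1}\psi_{t+1+l}.$$

By (10), the expected excess cost is $\lesssim\sum_rr^4\beta^r\psi_r$. The sequence $\psi_r$ is constant for $r\ge\lceil2\log_ms\rceil$, so this sum is $\lesssim(\ln s)^4\Psi(N)$.

*Lower bound.* We use two variants of the control-free hard family.

In the first, $L=1$ and $h=2$. The prior is uniform on the $S$ start states, and every action costs zero at these states. Given $x_0=g_j$, the continuation of $\hat\gamma$ from time 1 is an admissible policy for the prior $P(\cdot|g_j)$. Start states are never revisited, so Lemma 4.1 applies to this continuation.

The bet of the resulting transparent policy estimates the single sign of row $j$. Given $x_0=g_j$, a wrong bet costs $\gtrsim\delta_1$ more than a right one. A policy that knows $P$ can bet correctly for all $j$, because its encoder can send the sign at time 0. Lemma 4.3(i), with $\delta_1=\frac18\min\{1,\sqrt{S/N}\}$, therefore gives

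$$R_{\rm one}(N)\gtrsim\Psi_1:=\min\{1,\sqrt{s/N}\}.$$

In the second variant, $L=\lfloor\log_2K\rfloor$. Replace the forcing and start states by *addresses*: words over $\mathbb M$ of length $1,\dots,h_1$, where $m^{h_1}\le s/8$. There are at most $s/4$ addresses, so the model still fits in $s$ states.

The class of an address is its last letter, and actions of that class cost zero there. The prior is uniform on the addresses of length one. An address of length less than $h_1$ is extended by a uniform letter. The $B=m^{h_1}$ full addresses act as start states.

Condition (6) holds. A transparent controller learns the full address from its first $h_1$ symbols, so its later bets define an estimate of every sign. The computation in Lemma 4.2 shows that the excess cost is $\gtrsim\sum_t\beta^{h_1+t}\delta_t\,\mathrm{err}_t$.

Every integer $r\ge2$ with

$$Lm^r\le\min\{N,\ s^2/(32m^3)\}\tag{11}$$

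can be written as $h_1+h-1$, where

$$1\le h_1\le\lfloor\log_m(s/8)\rfloor,\qquad2\le h\le\lfloor\log_m(s/(4L))\rfloor.$$

Take $\delta_{h-1}=\frac18\sqrt{Lm^r/N}$ and all other $\delta_t=0$. Lemma 4.3(i) concerns only the unknown rows, so it applies and gives

$$R_{\rm one}(N)\gtrsim\beta^r\sqrt{Lm^r/N}.\tag{12}$$

It remains to combine the two bounds. We have

$$\Psi(N)\lesssim\Psi_1+\Psi_2,\qquad\Psi_2:=\sum_{r\ge0}\beta^r\sqrt{\min\{N,s^2,Lm^r\}/N}.$$

If $m\beta^2\le1$, then $\Psi_2\lesssim\min\{1,\sqrt{L/N}\ln s\}\lesssim\Psi_1$. If no $r\ge2$ satisfies (11), then $\min\{N,s^2\}\lesssim L$, and again $\Psi_2\lesssim\Psi_1$. In the remaining case, the terms of $\Psi_2$ first increase and then decrease geometrically. Their sum is at most a constant times the term with the largest $r$ allowed by (11), and (12) finishes the proof. $\diamond$

For control-free sources, fixed $a>m$ and small $\epsilon$, Theorems 4.1 and 5.1 give a sample complexity of $s^{\kappa}/\epsilon^2$ up to powers of $\ln s$, with the following exponents $\kappa$.

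| Range | One known prior | All priors |
|---|---|---|
| $m\beta^2\le1$ | $1$ | $1$ |
| $m\beta^4\le1<m\beta^2$ | $1$ | $2-2\theta$ |
| $m\beta^4>1$ | $2-4\theta$ | $2-2\theta$ |

The values $m=2$ and $\beta=0.8$, used in the simulations of [1], fall in the middle row. There the exponents are $1$ and approximately $1.36$.

## VI. Extension to Noisy Channels with Feedback

Consider the setting of [1, Section VII-A]. The channel is memoryless, with a known kernel $O(q'|q)$ and $m'\ge2$ outputs, and its output is fed back to the encoder. Give each plan one subplan per output. In (3), (4) and the greedy rule, replace $\min_q\mathbf Q(x,\tau_q)$ by

$$\min_q\sum_{q'}O(q'|q)\,\mathbf Q(x,\tau_{q'}).$$

Feedback tells the encoder which plan is in force, so the telescoping identity in Lemma 2.1 still holds after averaging over the channel output. The other arguments in Sections II and III use only that the operation is monotone and commutes with adding constants. Hence Theorem 3.1 and Corollary 3.1 hold with $m'$ in place of $m$. We do not claim a matching lower bound for a given noisy channel.

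## VII. Conclusion

From sampled transitions and a known cost, Q-learning over plans finds near optimal joint coding and control policies for every finite model and all priors, without filter stability. Under Assumption 1.1 and for fixed $m$ and $\beta$, it is minimax optimal in the number of states, actions and samples. Learning is then as cheap as for a fully observed MDP exactly when $m\beta^2<1$.

Several questions remain open: the optimal dependence of the constants on $m$ and $\beta$, the rate for a controlled source with one known prior, the threshold for a given noisy channel, and whether a much smaller table can attain the same rates.
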